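\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A one-dimensional proof of the exponential rate}\\[2mm]
{\bf in maximum likelihood estimation}\\[2mm]
{\bf of a partially discrete parameter.}\\[6mm]
{\bf Abstract.}
\end{center}

Ostrovsky, Sirota and Zeldin derived two-sided exponential bounds for the estimation of a partially discrete parameter from the large deviation principle in a Banach space. We prove their bounds in about a page, using the inequalities of Markov and Jensen and the scalar weak law of large numbers. The proof also shows that the two bounds coincide and that their growth condition can be dropped on compact metric parameter sets.

Their paper identifies two different probabilities. The theorem is true for the one that occurs in their proof. For the other, the error probability of the estimator, the upper bound is true but the lower bound can fail. We give a counterexample and find the correct exponent.

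\vspace{3mm}

{\it Key words and phrases:} maximum likelihood estimate (MLE), discrete parameter, nuisance parameter, large deviations, action function, Hellinger integral, Chernoff information, exponential tilting.

\section{Introduction. Setting of the problem. Notation.}

Let $(X,{\cal A},\mu)$ be a $\sigma$-finite measure space, ${\cal B}$ a separable compact topological space, and $1\le N\le\infty$. Put
$$
\Theta=\{0,1,\ldots,N\}\times{\cal B},\qquad \Theta_0=\{0\}\times{\cal B},\qquad \Theta_1=\Theta\setminus\Theta_0 .
$$
Let $f(x,\theta)$, $\theta\in\Theta$, be strictly positive probability densities with respect to $\mu$, continuous in $\theta$ for all $x$ outside a null set, which we discard. The model is identifiable: different parameters give different distributions.

The observations $\xi_1,\xi_2,\ldots$ are independent with density $f(\cdot,\theta_0)$, where $\theta_0=(0,\beta_0)$. Write
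$$
\eta_i(\theta)=\ln\frac{f(\xi_i,\theta)}{f(\xi_i,\theta_0)},\qquad \eta=\eta_1,\qquad S_n=\sum_{i=1}^n\eta_i .
$$
The MLE $(\hat\tau_n,\hat\beta_n)$ is a measurable maximizer of $S_n$ over $\Theta$. Three probabilities will occur:
$$
Q_n=\Prob\Big(\sup_{\Theta_1}S_n>0\Big),\quad
\overline Q_n=\Prob\Big(\sup_{\Theta_1}S_n\ge0\Big),\quad
R_n=\Prob(\hat\tau_n\ne0). \eqno(1.1)
$$

\vspace{2mm}

{\bf Our aim is a short, self-contained proof of the main result, Theorem 2.1, of Ostrovsky, Sirota and Zeldin \cite{OSZ}.}

\vspace{2mm}

The statement needs one clarification. In formula (2.0) of \cite{OSZ} the probability under study is defined as our $R_n$. In the proof, formula (2.10), it is equated with our $Q_n$. These differ, because the MLE compares a point of $\Theta_1$ with all of $\Theta_0$ and not only with $\theta_0$. Section 2 proves the whole theorem for $Q_n$, and its upper bound for $R_n$. Its lower bound for $R_n$ is false in general (Example 4.B), and Section 3 replaces it by the exact rate.

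The proof in \cite{OSZ} follows the treatment of finite parameter sets by Choirat and Seri \cite{CS} and rests on Cram\'er's theorem in a Banach space \cite{DV,BZ}. Even the streamlined approach to that theorem \cite{CP,Petit} needs subadditivity and convex duality, and the upper bound for general closed sets also needs exponential tightness. We avoid all of this by using the fact that the relevant set is a union of half-spaces, one for each $\theta$.

Our tools are classical. Tilting is due to Cram\'er \cite{Cramer}, the scalar bound and its exponent to Chernoff \cite{Chernoff}, and the covering argument to Wald \cite{Wald}. Large deviations of families of sample means were studied by Sethuraman \cite{Seth}. The closest result is that of Li, Liu and Ying \cite[Lemma 3]{LLY}. They obtain the exponent $J$ below for $Q_n$ when the parameter set is Euclidean with smooth boundary and the score satisfies a tail condition. What we add is a direct route to the action function of \cite{OSZ} with no smoothness assumption, the observation that the growth condition of \cite{OSZ} forces $\Theta_1$ to be finite, and the correction for $R_n$.

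For $\theta\in\Theta_1$ we introduce the logarithm of the Hellinger integral, the Chernoff information, and its infimum:
$$
\Lambda_\theta(\lambda)=\ln\E e^{\lambda\eta(\theta)}
=\ln\int_X f(x,\theta)^\lambda f(x,\theta_0)^{1-\lambda}\,\mu(dx),
$$
$$
c(\theta)=-\min_{0\le\lambda\le1}\Lambda_\theta(\lambda),\qquad J=\inf_{\theta\in\Theta_1}c(\theta). \eqno(1.2)
$$

\section{Main result: the exponential rate.}

As in \cite{OSZ}, the field $\eta$ takes values in the space $C(\Theta_1)$ of bounded continuous functions with the supremum norm. For a finite signed Borel measure $Z$ on $\Theta_1$, with total variation $\|Z\|$, put $(g,Z)=\int g\,dZ$ and
$$
\Psi(Z)=\ln\E e^{(\eta,Z)},\qquad \Psi^*(g)=\sup_Z\,\{(g,Z)-\Psi(Z)\}.
$$
Let
$$
U=\Big\{g\in C(\Theta_1):\sup g\ge0\Big\},\qquad U^o=\Big\{g\in C(\Theta_1):\sup g>0\Big\}.
$$
The hypotheses of \cite{OSZ} include the moment condition
$$
\E e^{t\|\eta\|}<\infty\quad\text{for all } t>0 \eqno(2.1)
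$$
and the growth condition
$$
\Psi(Z)/\|Z\|\to\infty\quad\text{as } \|Z\|\to\infty . \eqno(2.2)
$$
Their conclusion is
$$
-\inf_{U^o}\Psi^*\le\liminf_{n\to\infty}\frac{\ln Q_n}{n}\le\limsup_{n\to\infty}\frac{\ln Q_n}{n}\le-\inf_U\Psi^*. \eqno(2.3)
$$
The following theorem contains this statement for every $N$ and ${\cal B}$.

\vspace{3mm}

{\bf Theorem 2.1.} {\it Assume $(2.1)$. Assume also either $(2.2)$, or that $\Theta_1$ is compact and metrizable. Then}
$$
\lim_{n\to\infty}\frac{\ln Q_n}{n}=\lim_{n\to\infty}\frac{\ln\overline Q_n}{n}
=-\inf_{U^o}\Psi^*=-\inf_U\Psi^*=-J. \eqno(2.4)
$$

{\bf Proof.} Parts A and B treat a compact metric $\Theta_1$, and part C reduces (2.2) to that case. Condition (2.1) justifies each use of dominated convergence and of Fubini's theorem.

The function $\Lambda_\theta$ is smooth and vanishes at $0$ and $1$. It is strictly convex, since a constant $\eta(\theta)$ would be zero, contrary to identifiability. So it has its minimum $-c(\theta)<0$ at a point $\lambda_\theta\in(0,1)$, and $\Lambda_\theta'>0$ to the right of that point.

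\vspace{2mm}

{\bf A. Lower bound.} Fix $\theta\in\Theta_1$ and $\lambda>\lambda_\theta$, and put $\Lambda=\Lambda_\theta(\lambda)$, $b=\Lambda_\theta'(\lambda)>0$. Under $\tilde\Prob$ let the observations be independent, the law of each being reweighted by $e^{\lambda\eta_i(\theta)-\Lambda}$. The mean $g=\tilde\E\eta$ is continuous and $g(\theta)=b$, so $g\in U^o$. For every $Z$, Jensen's inequality gives
$$
\Psi(Z)=\ln\tilde\E\, e^{(\eta,Z)-\lambda\eta(\theta)+\Lambda}\ \ge\ (g,Z)-\lambda b+\Lambda .
$$
Hence $\Psi^*(g)\le\lambda b-\Lambda$. The same change of measure gives
$$
Q_n\ \ge\ \Prob\big(0<S_n(\theta)<2nb\big)\ \ge\ e^{n(\Lambda-2\lambda b)}\ \tilde\Prob\big(0<S_n(\theta)<2nb\big),
$$
and the last probability tends to $1$ by the weak law of large numbers. As $\lambda\downarrow\lambda_\theta$ we have $b\to0$ and $\Lambda\to-c(\theta)$. Since $\theta$ is arbitrary,
$$
\inf_{U^o}\Psi^*\le J,\qquad \liminf_{n\to\infty} n^{-1}\ln Q_n\ge-J. \eqno(2.5)
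$$

{\bf B. Upper bound.} If $g\in U$, choose $\theta$ with $g(\theta)\ge0$. The point mass $Z=\lambda_\theta\delta_\theta$ shows that $\Psi^*(g)\ge\lambda_\theta g(\theta)+c(\theta)\ge J$.

Now let $a<J$, so that $\E e^{\lambda_\theta\eta(\theta)}<e^{-a}$ for every $\theta$. By dominated convergence, each $\theta$ is the center of an open ball $O$ with $\E\exp(\lambda_\theta\sup_O\eta)<e^{-a}$. Markov's inequality gives
$$
\Prob\Big(\sup_O S_n\ge0\Big)\le\Prob\Big(\sum_{i=1}^n\sup_O\eta_i\ge0\Big)\le e^{-na}.
$$
Finitely many of these balls, say $r$, cover $\Theta_1$. So $\overline Q_n\le re^{-na}$ for all $n$, and
$$
\inf_U\Psi^*\ge J,\qquad \limsup_{n\to\infty} n^{-1}\ln\overline Q_n\le-J. \eqno(2.6)
$$
Since $U^o\subset U$ and $Q_n\le\overline Q_n$, (2.5) and (2.6) prove (2.4).

\vspace{2mm}

{\bf C. The growth condition forces $\Theta_1$ to be finite.} Points of $\Theta_1$ are closed, because the continuous functions $f(x,\cdot)$ separate them. Suppose that $\theta_1,\theta_2,\ldots\in\Theta_1$ are distinct, and fix $s>0$. Each of the $2^k$ measures $Z=(s/k)\sum_{j\le k}\pm\delta_{\theta_j}$ has norm $s$. The average of $e^{\Psi(Z)}$ over them is
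$$
\E\prod_{j=1}^k\cosh\frac{s\,\eta(\theta_j)}{k}\ \le\ \E\cosh^k\frac{s\|\eta\|}{k}\ \longrightarrow\ 1\qquad(k\to\infty),
$$
the integrand being dominated by $e^{s\|\eta\|}$. So for every $s$ there is a $Z$ with $\|Z\|=s$ and $\Psi(Z)\le1$, which contradicts (2.2). Under (2.2) the space $\Theta_1$ is therefore finite and discrete, and parts A and B apply. \hfill$\Box$

\vspace{3mm}

{\bf Corollary 2.1.} {\it Under the same assumptions $J>0$ and
$$
\limsup_{n\to\infty} n^{-1}\ln R_n\le-\inf_U\Psi^*=-J .
$$
If the likelihood is maximized over $\{\theta_0\}\cup\Theta_1$ only, in particular if ${\cal B}$ is a single point, then $n^{-1}\ln R_n\to-J$.}

\vspace{2mm}

{\bf Proof.} The positive function $c$ is a supremum of continuous functions, so it attains its infimum on the compact set $\Theta_1$. Since $S_n(\theta_0)=0$, we always have $R_n\le\overline Q_n$. In the last case we also have $Q_n\le R_n$. \hfill$\Box$

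\section{The exact rate when the nuisance parameter is estimated.}

This section is not needed for Theorem 2.1. It finds the rate of $R_n$ by the same argument, with a measure on $\Theta_0$ in place of the number $\lambda$.

Here $\eta$, $\|\eta\|$, $\Psi$ and $\Psi^*$ are taken over the whole of $\Theta$. Let $V$ be the set of $g\in C(\Theta)$ with $\max_{\Theta_1}g\ge\max_{\Theta_0}g$, and define $V^o$ by the strict inequality. Then
$$
\Prob(S_n\in V^o)\le R_n\le\Prob(S_n\in V). \eqno(3.1)
$$
With $\nu$ ranging over the finite nonnegative Borel measures on $\Theta_0$, put
$$
F_\theta(\nu)=\Psi\big(\|\nu\|\delta_\theta-\nu\big),\qquad d(\theta)=-\inf_\nu F_\theta(\nu),\qquad K=\inf_{\theta\in\Theta_1}d(\theta).
$$
The choice $\nu=\lambda\delta_{\theta_0}$ gives $F_\theta(\nu)=\Lambda_\theta(\lambda)$, so $K\ge J$.

The tilt used below is that of the dominating point method \cite{Ney,EK}. A formula involving a single point of $\Theta_0$ was obtained in \cite[Theorem 9]{LLY} under smoothness and uniqueness assumptions. We use Mourier's law of large numbers \cite{Mourier}: the averages of i.i.d.\ random elements of a separable Banach space with integrable norm converge in norm, almost surely, to their mean.

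\vspace{3mm}

{\bf Theorem 3.1.} {\it Let $\Theta$ be compact and metrizable, and let $(2.1)$ hold with the norm of $C(\Theta)$. Then}
$$
\lim_{n\to\infty}n^{-1}\ln R_n=-\inf_{V^o}\Psi^*=-\inf_V\Psi^*=-K. \eqno(3.2)
$$

{\bf Proof. A. Lower bound.} Fix $\theta\in\Theta_1$ and put $Y(u)=\eta(\theta)-\eta(u)$ for $u\in\Theta_0$, so that $F_\theta(\nu)=\ln\E e^{(Y,\nu)}$. Let $\E_\theta$ denote expectation under the density $f(\cdot,\theta)$, and put $H=\E_\theta\eta(\theta)$. The relative entropy $\E_\theta Y(u)$ is positive and continuous in $u$, so it has a minimum $\kappa>0$ on $\Theta_0$. By Jensen's inequality,
$$
F_\theta(\nu)=\ln\E_\theta\, e^{(Y,\nu)-\eta(\theta)}\ge\kappa\|\nu\|-H .
$$
In particular $d(\theta)<\infty$.

Let $0<\varepsilon<\kappa/2$ and $L=2H/\kappa$. The function $F_\theta(\nu)-\varepsilon\|\nu\|$ vanishes at $\nu=0$ and is positive for $\|\nu\|>L$. The nonnegative measures with $\|\nu\|\le L$ form a compact metrizable set under weak convergence, and on it the function is continuous by dominated convergence. So it has a global minimizer $\nu$ with $\|\nu\|\le L$.

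Define $\tilde\Prob$ by reweighting each observation by $e^{(Y,\nu)-F_\theta(\nu)}$, and let $g=\tilde\E\eta$. Differentiating at $t=0$ along $\nu+t\delta_u$, $t\ge0$, and along $(1+t)\nu$, we get
$$
g(\theta)-g(u)\ge\varepsilon\quad(u\in\Theta_0),\qquad \tilde\E(Y,\nu)=\varepsilon\|\nu\| . \eqno(3.3)
$$
Thus $g\in V^o$. For every $Z$,
$$
\Psi(Z)=\ln\tilde\E\, e^{(\eta,Z)-(Y,\nu)+F_\theta(\nu)}\ge(g,Z)-\varepsilon L-d(\theta),
$$
so $\Psi^*(g)\le d(\theta)+\varepsilon L$.

By Mourier's theorem, the event $\|S_n/n-g\|<\varepsilon/2$ has $\tilde\Prob$-probability tending to $1$. On this event (3.3) gives $S_n\in V^o$ and $(S_n,\|\nu\|\delta_\theta-\nu)\le2n\varepsilon L$. Undoing the change of measure,
$$
\Prob(S_n\in V^o)\ge(1-o(1))\,e^{-n(d(\theta)+2\varepsilon L)} .
$$
Let $\varepsilon\to0$ and optimize over $\theta$. This gives $\inf_{V^o}\Psi^*\le K$ and, by (3.1), $\liminf n^{-1}\ln R_n\ge-K$.

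\vspace{2mm}

{\bf B. Upper bound.} If $g\in V$ and $\theta$ maximizes $g$ on $\Theta_1$, then $(g,\|\nu\|\delta_\theta-\nu)\ge0$ for every $\nu$. Hence $\Psi^*(g)\ge d(\theta)\ge K$.

Let $a<K$. For each $\theta\in\Theta_1$ choose $\nu$ with $F_\theta(\nu)<-a$. Then choose an open ball $O\subset\Theta_1$ about $\theta$ so small that the variables $W_i=\|\nu\|\sup_O\eta_i-(\eta_i,\nu)$ satisfy $\E e^{W_i}<e^{-a}$. The event $\sup_OS_n\ge\max_{\Theta_0}S_n$ implies $\sum_{i\le n}W_i\ge0$, so its probability is at most $e^{-na}$. A cover by $r$ such balls and (3.1) give $R_n\le re^{-na}$. Let $a\uparrow K$. \hfill$\Box$

\section{Examples.}

{\bf A. Gaussian shifts.} Let $\Theta$ be compact and metrizable, and let $f(\cdot,\theta)$ be the normal density in $\mathbb R^p$ with identity covariance and mean $v_\theta$. Assume that $\theta\mapsto v_\theta$ is continuous and injective, with $v_{\theta_0}=0$. Then $\eta(\theta)=\langle v_\theta,\xi_1\rangle-|v_\theta|^2/2$, so (2.1) holds, and
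$$
\Lambda_\theta(\lambda)=\tfrac12|v_\theta|^2(\lambda^2-\lambda),\qquad J=\tfrac18\min_{\Theta_1}|v_\theta|^2 .
$$
If ${\cal B}$ is an interval, then (2.2) fails, but Theorem 2.1 still applies.

\vspace{3mm}

{\bf B. The lower bound in (2.3) fails for $R_n$.} In Example A take $p=2$, $N=1$, ${\cal B}=\{0,1\}$, $\beta_0=0$ and
$$
v_{(0,0)}=(0,0),\quad v_{(0,1)}=(2,0),\quad v_{(1,0)}=(4,1),\quad v_{(1,1)}=(4,-1).
$$
For the measure on $\Theta_1$ with masses $z_1,z_2$,
$$
\Psi(Z)=8(z_1+z_2)^2+\tfrac12(z_1-z_2)^2-\tfrac{17}2(z_1+z_2).
$$
So (2.2) holds, as do all the other hypotheses of \cite{OSZ}, and $\inf_{U^o}\Psi^*=J=17/8$.

The MLE selects the mean nearest to the sample average $y=(y_1,y_2)$. If $\hat\tau_n=1$, then one of the points $(4,\pm1)$ is at least as close to $y$ as $(2,0)$ is, that is, $2y_1\pm y_2\ge13/2$. Each of the variables $2y_1\pm y_2$ is centered normal with variance $5/n$. Therefore
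$$
R_n\le2e^{-169n/40},\qquad\text{while}\qquad \frac{169}{40}>\frac{17}{8}.
$$

\section{Concluding remarks.}

{\bf Infinitely many values of the discrete parameter.} By part C of the proof of Theorem 2.1, the hypotheses of \cite{OSZ} cannot hold when $N=\infty$. Our argument still covers that case in the usual setting of Cram\'er's theorem in a Banach space. Assume only (2.1) and that $\eta$ is a random element of a separable closed subspace of $C(\Theta_1)$. Then (2.4) remains true, possibly with $J=0$.

Part A is unchanged, with $g$ a Bochner integral. For $g\in U$, the bound $\Psi^*(g)\ge J+\min(g(\theta),0)$, valid for all $\theta$, gives $\Psi^*(g)\ge J$. It remains to replace the covering.

Let $h_1=0,h_2,\ldots$ be dense in the subspace. The vectors $(h_1(\theta),\ldots,h_k(\theta))$ form a bounded subset of $\mathbb R^k$. So there is a finite set $T_k\subset\Theta_1$ such that every $\theta$ has some $t\in T_k$ with $|h_j(\theta)-h_j(t)|\le1/k$ for all $j\le k$. For this nonrandom $t$,
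$$
\eta(\theta)\le\eta(t)+w_k,\qquad w_k=\frac1k+2\min_{j\le k}\|\eta-h_j\| .
$$
Markov's inequality, with the exponents $\lambda_t\in(0,1)$, now gives
$$
\overline Q_n\le\sum_{t\in T_k}\Big(\E e^{\lambda_t(\eta(t)+w_k)}\Big)^n
\le|T_k|\Big(e^{-J}+\E\big[e^{\|\eta\|}(e^{w_k}-1)\big]\Big)^n .
$$
Since $w_k\to0$ and $w_k\le1+2\|\eta\|$, the last expectation tends to $0$ as $k\to\infty$. This proves (2.6).

\end{document}
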